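# Spurious Solutions of q-Learning under Volatility Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time q-learning (Jia and Zhou, 2023) replaces a martingale condition by finitely many orthogonality conditions, one for each parameter of the approximators. We ask whether these conditions identify the optimal policy once the approximators are rich enough. We consider on-policy ergodic tasks for uniformly elliptic diffusions on a torus, with linear critics. The answer is yes for all dense families of features if and only if the volatility is uncontrolled. If the action affects the volatility anywhere, then adding at most two features to any family creates a region that traps the mean dynamics of the algorithm. Every policy in this region loses a fixed amount, even when the optimum is represented exactly. We then turn to Fourier features, which we show to be safe in dimension one. In each higher dimension we construct a single environment that has a spurious solution, with a fixed loss, at every large resolution $N$ and every time step up to order $N^{-2}$. In high dimensions, Fourier features fail even under arbitrarily weak volatility control.

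## 1 Introduction

Wang et al. (2020) formulate reinforcement learning (RL) for diffusion processes as an entropy-regularized control problem, and Jia and Zhou (2022a,b) base policy evaluation and policy gradient on martingale conditions. Jia and Zhou (2023) complete this program with *q-learning*. They show that a normalized pair $(J,q)$ consists of the optimal value function and the optimal q-function exactly when a certain observable process is a martingale. Their theory allows the action to enter both the drift and the volatility, and the volatility is controlled in both of their applications.

An algorithm can test a martingale against only finitely many functions. The temporal-difference (TD) algorithms of Jia and Zhou (2023) use the derivatives of $J$ and $q$ with respect to their parameters. In Section 4.1 of that paper, the authors point out that these tests do not imply the martingale property, and suggest that the discrepancy diminishes as the parametric families grow. This paper determines when enlarging the families does force the learned policy to be nearly optimal.

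The general guarantees known to us assume that the volatility is uncontrolled. Tang and Zhou (2024) obtain error and regret bounds for q-learning under this assumption and leave the controlled case open. Under the same assumption, Mou (2026) uses ellipticity to prove oracle inequalities for a fitted variant of q-learning.

On the negative side, greedy updates with function approximation can have several fixed points in Markov decision processes, and can converge to poor policies (Lu et al., 2018; Young and Sutton, 2020). Those examples use a fixed family that is too small to represent all value functions. In numerical analysis, non-monotone discretizations of fully nonlinear equations can have extraneous solutions (Feng et al., 2013). Convergence is therefore usually secured by monotonicity (Barles and Souganidis, 1991) or by a Cordes condition (Smears and Süli, 2014). On-policy learning differs from those schemes because it weights the residual by the invariant law of the current policy, which is the weighting that makes TD evaluation stable (Tsitsiklis and Van Roy, 1997). To our knowledge, it has not been decided whether this weighting, together with ellipticity and rich features, is enough.

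Three questions arise. For which environments does every dense family of features eventually exclude bad solutions? When bad solutions exist, can they capture the learning dynamics? And can they occur with standard features?

Our answers are as follows. First, all dense families work if and only if the volatility is uncontrolled (Corollary 5). Second, in *every* environment with controlled volatility, any family can be enlarged by at most two features so that the mean dynamics have a trap. The loss in the trap is bounded below independently of the family (Theorem 4). Third, Fourier features always work in dimension one (Theorem 6), but in each dimension $d\ge2$ they can fail at all large resolutions (Theorem 7). The failure persists with a time step $\Delta t>0$ up to resolutions of order $\Delta t^{-1/2}$. In high dimensions it occurs even if the agent can change each variance by only an arbitrarily small fraction (Theorem 8).

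The cause is a mismatch of derivatives. The on-policy conditions control the gradient of the critic, whereas a policy that controls volatility is determined by the Hessian. A ripple of height $k^{-2}$ and frequency $k$ is negligible in $C^1$, yet it changes the policy by a fixed amount. The critic then evaluates the damaged policy, and the ripple can sustain itself.

Section 2 sets up the equations solved by q-learning. Section 3 treats general features, Section 4 treats Fourier features, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Formulation and Preliminaries

We write $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $A\circ B$ for the inner product of vectors or matrices, and $\|\cdot\|$ for the norm of $L^2(\mathbb T^d)$. A function is *centered* if its Lebesgue integral vanishes.

### 2.1 Exploratory formulation of ergodic tasks

The action space $\mathcal A$ is a compact box with nonempty interior. The state follows
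$$dX_t=b(X_t,a_t)\,dt+\sigma(X_t,a_t)\,dW_t$$
on $\mathbb T^d$, the reward rate is $r(x,a)$, and the temperature is $\gamma>0$. Put $S=\frac12\sigma\sigma^\top$ and
$$H(x,a,p,M)=b\circ p+S\circ M+r,\qquad F(x,p,M)=\gamma\log\int_{\mathcal A}e^{H(x,a,p,M)/\gamma}\,da .$$
We write $H[J]$ and $F[J]$ for these functions at $(p,M)=(\nabla J,\nabla^2J)$.

**Assumption 1.** (i) The functions $b,\sigma,r$ and all their $x$-derivatives are continuous on $\mathbb T^d\times\mathcal A$. (ii) $S$ is positive definite. (iii) There are a smooth centered $J^*$ and a number $V^*$ with $F[J^*]=V^*$.

Condition (iii) is the usual outcome of elliptic regularity theory (see Arisawa and Lions, 1998). In our explicit examples $J^*=0$. We call the volatility *uncontrolled* if $S$ does not depend on $a$, and *controlled* otherwise.

A smooth function $J$ defines the Gibbs policy $\pi_J=\exp\{(H[J]-F[J])/\gamma\}$. Its exploratory generator is $L_J=F_M\circ\nabla^2+F_p\circ\nabla$, with invariant law $\mu_J$. The value of a policy $\pi$ with invariant law $\mu^\pi$ is $V(\pi)=\iint(r-\gamma\log\pi)\pi\,da\,d\mu^\pi$. A generator integrates to zero against its invariant law, so for every $J$,
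$$V(\pi)=\int\big\{F[J]-\gamma D_{KL}(\pi\|\pi_J)\big\}\,d\mu^\pi .$$
In particular $V(\pi_J)=\int F[J]\,d\mu_J$, the policy $\pi^*=\pi_{J^*}$ is optimal, and the *loss* of $\pi$ is
$$V^*-V(\pi)=\gamma\int D_{KL}(\pi\|\pi^*)\,d\mu^\pi. \tag{1}$$
If $\pi$ and $\pi'$ are the Gibbs densities at $(x,p,M)$ and $(x,p',M')$, then
$$\gamma D_{KL}(\pi\|\pi')=F(x,p',M')-F(x,p,M)-F_p\circ(p'-p)-F_M\circ(M'-M), \tag{2}$$
with the derivatives taken at $(x,p,M)$. The second derivatives of $F$ in $(p,M)$ are bounded. Hence (2) is at most $C(|p'-p|^2+|M'-M|^2)$, and the second term can be dropped if the volatility is uncontrolled.

### 2.2 The q-learning equations

A *critic space* $\mathcal V$ is a finite-dimensional space of smooth centered functions. An *actor space* $\mathcal Q$ is a finite-dimensional space of functions $\psi(x,a)$ that have the regularity in Assumption 1(i) and satisfy $\int\psi\,da=0$. Each $\psi$ gives a normalized q-function and a policy:
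$$q^\psi=\psi-\gamma\log\int e^{\psi/\gamma}da,\qquad \pi^\psi=e^{q^\psi/\gamma}.$$

Actions are sampled on a grid of step $\Delta t$ and held in between, as in the erratum to Jia and Zhou (2023) and in Jia et al. (2025). Let $P^a_t$ be the transition semigroup under the constant action $a$. The expected TD error per unit time is
$$\rho(x,a)=\frac{P^a_{\Delta t}J(x)-J(x)}{\Delta t}+r(x,a)-q^\psi(x,a)-V .$$
For $\Delta t=0$ we set $\rho=H[J]-q^\psi-V$. Let $\mathbb E$ denote expectation under $\mu(dx)\pi^\psi(a|x)da$. Here $\mu$ is the invariant law of the sampled chain under $\pi^\psi$, or of the exploratory diffusion if $\Delta t=0$.

Consider Algorithm 4 of Jia and Zhou (2023), run on-policy with the parameter derivatives of $J$ and $q$ as test functions. Its stationary points solve the *q-learning equations*
$$\mathbb E[\varphi\rho]=0\ \ (\varphi\in\mathcal V),\qquad \mathbb E[\rho]=0,\qquad \mathbb E[\hat\zeta\rho]=0\ \ (\zeta\in\mathcal Q), \tag{3}$$
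where $\hat\zeta=\zeta-\int\zeta\pi^\psi da$. In bases $J=\sum\theta_i\varphi_i$ and $\psi=\sum\psi_j\zeta_j$, its *mean dynamics* are
$$\dot\theta_i=\mathbb E[\varphi_i\rho],\qquad \dot V=\alpha\,\mathbb E[\rho],\qquad \dot\psi_j=\alpha\,\mathbb E[\hat\zeta_j\rho], \tag{4}$$
where $\alpha>0$ is a ratio of learning rates.

We allow the actor to carry out policy improvement exactly.

**Definition 1.** Let $TJ$ be $H[J]$ minus its average over $\mathcal A$. An actor space $\mathcal Q$ is *adequate* for $\mathcal V$ if $TJ\in\mathcal Q$ for all $J\in\mathcal V$.

Adequate spaces exist because $T$ is affine. If $\mathcal Q$ is adequate and $J^*\in\mathcal V$, then the optimal value function and the optimal q-function are both represented exactly.

### 2.3 A preliminary result

**Lemma 2.**

(i) *The left-hand sides of (3) are jointly continuous in $(J,\psi,V)$ and $\Delta t\ge0$.*

(ii) *Let $\Delta t=0$, let $\mathcal Q$ be adequate, and put $\chi=\psi-TJ$. If $\chi\neq0$, then $\mathbb E[\hat\chi\rho]<0$. If $\chi=0$, then $\rho=F[J]-V$. Consequently (3) holds if and only if $\psi=TJ$, $V=V(\pi_J)$, and*
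$$\operatorname{Cov}_{\mu_J}(\varphi,F[J])=0\qquad\text{for all }\varphi\in\mathcal V. \tag{5}$$

Thus at $\Delta t=0$, further enlarging an adequate actor space does not remove any solution.

## 3 General Features: A Dichotomy

A sequence of critic spaces is *exhausting* if it is increasing and its union is dense among the centered functions of $H^1(\mathbb T^d)$.

### 3.1 Uncontrolled volatility

**Theorem 3.** *Suppose that the volatility is uncontrolled and $(\mathcal V_n)$ is exhausting. Put $\epsilon_n=\min_{v\in\mathcal V_n}\|\nabla(v-J^*)\|$. There are $n_0$ and $C$ such that, for $n\geq n_0$, every solution $J\in\mathcal V_n$ of (5) satisfies*
$$\|\nabla(J-J^*)\|\le C\epsilon_n,\qquad V^*-V(\pi_J)\le C\epsilon_n^2 .$$

In particular, a sufficiently rich space that contains $J^*$ contains no other solution. This is the easier half of the dichotomy. It rests on the coercivity that ellipticity provides, as does Mou (2026), and on a compactness argument in the tradition of Schatz (1974).

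### 3.2 Controlled volatility

**Theorem 4.** *Suppose that the volatility is controlled. There is $c>0$ with the following property. Any basis of any critic space $\mathcal V_0$ can be extended, by at most two functions, to a basis of a critic space $\mathcal V$ such that, for every adequate $\mathcal Q$, there is a compact set $U$ of parameters $(J,\psi,V)$ satisfying:*

(i) *$U$ has nonempty interior, and $V(\pi^\psi)\le V^*-c$ throughout $U$;*

(ii) *for all sufficiently large $\alpha$, and then all sufficiently small $\Delta t\ge0$, $U$ is forward invariant under (4) and contains a solution of (3).*

The constant $c$ depends only on the environment and the temperature. The space $\mathcal V_0$ may already contain $J^*$ and any finite collection of smooth features. Starting from an open set of initializations, the mean dynamics never reduce the loss below $c$.

The proof uses periodic homogenization (Bensoussan et al., 1978; Evans, 1989). Its main step is to design a ripple whose cost grows less than proportionally to its amplitude, which makes the amplitude self-correcting.

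**Corollary 5.** *The following are equivalent:*

(i) *the volatility is uncontrolled;*

(ii) *for every exhausting sequence with $J^*\in\mathcal V_1$, the supremum of $V^*-V(\pi_J)$ over the solutions $J\in\mathcal V_n$ of (5) tends to zero.*

## 4 Fourier Features

The extra features in Theorem 4 are tailored to the environment. We now fix the features in advance. Let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies $\omega\in\mathbb Z^d$, $0<|\omega|\le N$, where $|\omega|$ is the Euclidean norm.

### 4.1 Dimension one

**Theorem 6.** *Let $d=1$ and $\epsilon_N=\min_{v\in\mathcal T_N}\|(v-J^*)''\|$. Whether or not the volatility is controlled, there are $N_0$ and $C$ such that, for $N\ge N_0$, every solution $J\in\mathcal T_N$ of (5) satisfies*
$$\|(J-J^*)''\|\le C\epsilon_N,\qquad V^*-V(\pi_J)\le C\epsilon_N^2 .$$

### 4.2 Higher dimensions

Consider environments of the form
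$$b=0,\qquad S=\operatorname{diag}(a,\varepsilon,\dots,\varepsilon),\qquad r=r(a),\qquad \mathcal A=[a_0,1], \tag{6}$$
with $a_0,\varepsilon>0$. Nothing depends on the state, so $J^*=0$. With bars denoting averages over $\mathcal A$, an adequate actor space for $\mathcal T_N$ is
$$\mathcal Q_N=\{\varphi(x)(a-\bar a)+t\,(r-\bar r):\ \varphi\in\mathcal T_N+\mathbb R,\ t\in\mathbb R\}.$$

**Theorem 7.** *For every $d\ge2$ and $\gamma>0$ there are an environment of the form (6) and constants $c,C,N_0>0$ with the following property. Whenever*
$$N\ge N_0\qquad\text{and}\qquad 0\le\Delta t\le c/N^2,$$
*the equations (3) for $(\mathcal T_N,\mathcal Q_N)$ have a solution with*
$$\|J-J^*\|_{C^1}\le C/N\qquad\text{and}\qquad V(\pi^\psi)\le V^*-c .$$

The learned value function and its gradient converge to the truth, while the policy stays bad. Since the solutions are exact, they are also global minimizers of every generalized method of moments objective built from (3).

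Theorem 7 also gives a lower bound in terms of the time step. Suppose a guarantee states that all solutions have loss below $c$ once $N\ge N(\Delta t)$. Then $N(\Delta t)$ must be at least of order $\Delta t^{-1/2}$, which means at least of order $\Delta t^{-d/2}$ features.

### 4.3 Weak volatility control

The number $a_0$ in Theorem 7 is very small, so the agent has strong control of the volatility. In high dimensions this is unnecessary.

**Theorem 8.** *Let $\gamma>0$. For every sufficiently small $\delta>0$ there are a dimension $d$, numbers $\varepsilon,c>0$, and a reward $r=r(a)$ such that the environment*
$$b=0,\qquad S=\operatorname{diag}(1+\delta a_1,\dots,1+\delta a_{d-1},\varepsilon),\qquad\mathcal A=[-1,1]^{d-1}$$
*has $J^*=0$ and, for every $N\ge11$, a solution $J\in\mathcal T_N$ of (5) with $V(\pi_J)\le V^*-c$.*

## 5 Conclusion

The martingale characterization of Jia and Zhou (2023) treats drift and volatility alike, but its finite-dimensional implementation does not. With drift control, rich features eventually exclude all bad solutions. With volatility control, bad solutions can survive on-policy sampling, uniform ellipticity, exact representation of the optimum and unlimited enrichment combined. A general convergence theory for this case must therefore restrict the features or the initialization, or change the test functions.

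Our results concern ergodic tasks with linear critics, and the trap in Theorem 4 is established for the mean dynamics. We do not claim that the Fourier solutions in Theorems 7 and 8 are attracting, and the parameters of those examples are far from optimized. Whether standard features admit attracting spurious solutions at every resolution remains open.

## Appendix A. Standard Facts

Let $L=S\circ\nabla^2+\beta\circ\nabla$ be uniformly elliptic on $\mathbb T^d$. For (F1) and (F2), see Gilbarg and Trudinger (2001, Chapters 6 and 8) and Bogachev et al. (2015).

**(F1)** Suppose the coefficients are in $C^{2,1/2}$. Exactly one probability measure $\mu$ satisfies $\int Lf\,d\mu=0$ for all smooth $f$. Its density is positive, lies in $C^{2,1/2}$, and depends smoothly on the coefficients. The map $(g,t)\mapsto Lg-t$, with $g\in C^{4,1/2}$ centered and $t\in\mathbb R$, is an isomorphism onto $C^{2,1/2}$.

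**(F2)** Suppose $S$ is smooth and fixed, and $\beta$ ranges over a bounded subset of $L^\infty$. The invariant densities lie between two positive constants and are bounded in $W^{1,p}$ for every $p<\infty$. Moreover, by the strong maximum principle, an $H^1$ weak solution of $Lg=\text{constant}$ is constant.

**(F3)** Let $B=B_1\times\dots\times B_n$ be a product of closed balls about the origin in finite-dimensional inner product spaces. Let $h=(h_1,\dots,h_n)$ be continuous, with $\langle z_i,h_i(z)\rangle<0$ whenever $z\in B$ and $z_i\in\partial B_i$. Then $B$ is forward invariant for $\dot z=h(z)$. Also $h$ has a zero in $B$ by Brouwer degree, since the segment from $h(z)$ to $-z$ avoids zero on $\partial B$. For the existence of a zero, any $h_i$ may be replaced by $-h_i$.

## Appendix B. Proofs of Statements

### Proof of Lemma 2

(i) By Itô's formula, $(P^a_{\Delta t}f-f)/\Delta t$ extends continuously to $\Delta t=0$ for smooth $f$, uniformly in $(x,a)$. Hence $\rho$ is jointly continuous. The law $\mu$ is characterized by the vanishing of the expectation of this expression for all smooth $f$. It is unique, by (F1) if $\Delta t=0$ and by positivity of the transition density otherwise. The characterization passes to weak limits, so $\mu$ is weakly continuous in $(\psi,\Delta t)$.

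(ii) Since $q^{TJ}=H[J]-F[J]$, we have
$$\rho=F[J]-V-\chi+\gamma\log\int e^{\chi/\gamma}\pi_J\,da .$$
Only the term $-\chi$ depends on $a$. Thus $\mathbb E[\hat\chi\rho]=-\int\operatorname{Var}_{\pi^\psi}(\chi)\,d\mu$. This is negative unless $\chi=0$, because $\int\chi\,da=0$ and both $\mu$ and $\pi^\psi$ have full support. If $\chi=0$, then $\rho$ does not depend on $a$, so all the actor equations hold. The other equations become $V=\int F[J]\,d\mu_J$ and (5). ∎

### Proof of Theorem 3

The bound on the loss follows from the bound on the gradient, by (1), (2) and (F2).

Suppose the gradient bound fails. Along a subsequence there are then solutions $J_n$ with $t_n=\|\nabla(J_n-J^*)\|>0$ and $\epsilon_n/t_n\to0$. Put
$$g_n=(J_n-J^*)/t_n,\qquad c_n=(V(\pi_{J_n})-V^*)/t_n,$$
and let $m_n$ be the density of $\mu_{J_n}$. By the mean value theorem,
$$F[J_n]-V^*=t_n\{\operatorname{div}(S\nabla g_n)+\beta_n\circ\nabla g_n\}$$
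with $\beta_n$ uniformly bounded. Integrating (5) by parts gives
$$\int\Big\{S\nabla g_n\circ\nabla(\varphi m_n)+(c_n-\beta_n\circ\nabla g_n)\varphi m_n\Big\}dx=0,\qquad\varphi\in\mathcal V_n+\mathbb R. \tag{7}$$
Taking $\varphi=1$ shows that $c_n$ is bounded. Fix $p>\max(d,2)$. By (F2), we may pass to a subsequence along which:

- $g_n\to g$ weakly in $H^1$, and $c_n\to c$;
- $\beta_n\to\beta$ weakly-$*$ in $L^\infty$;
- $m_n\to m>0$ uniformly and weakly in $W^{1,p}$.

We claim that $g_n\to g$ strongly. Let $v_n\in\mathcal V_n$ attain $\epsilon_n$, choose $h_n\in\mathcal V_n$ with $h_n\to g$ in $H^1$, and put $\varphi_n=(J_n-v_n)/t_n-h_n\in\mathcal V_n$. Then $g_n-\varphi_n\to g$ strongly in $H^1$. So $\varphi_n\to0$ weakly in $H^1$, and by Rellich's theorem strongly in $L^{2p/(p-2)}$. Using $\varphi_n$ in (7) gives $\int m_nS\nabla g_n\circ\nabla\varphi_n\to0$. Hence $\int m_nS\nabla\varphi_n\circ\nabla\varphi_n\to0$, which proves the claim. In particular $\|\nabla g\|=1$.

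We can now pass to the limit in (7) for each fixed $\varphi\in\bigcup_n\mathcal V_n+\mathbb R$. The products $\varphi m$ are dense in $H^1$, because multiplication by $m$ and by $1/m$ is bounded on $H^1$ when $p>\max(d,2)$. Therefore $\operatorname{div}(S\nabla g)+\beta\circ\nabla g=c$ weakly. By (F2), $g$ is constant, a contradiction. ∎

### Proof of Theorem 4

**Step 1: oscillating critics.** Choose $x_0$ and $e\in\mathbb Z^d$ such that $e^\top S(x_0,\cdot)e$ is not constant. For $v\in C^{4,1/2}$ put
$$G(x,y)=F\big(x,\nabla v(x),\nabla^2v(x)+y\,ee^\top\big),$$
and let a prime denote $\partial_y$. Then $G'$ is the Gibbs mean of $e^\top Se$, and $\gamma G''$ is its Gibbs variance. So $G'$ lies between two positive constants, and $G$ is convex in $y$, strictly so for $x$ near $x_0$.

Given bounded random variables $(Y,Z)$ and $s\in\mathbb R$, evaluate $G,G',F_p,F_M$ at $y=sY$. Let $\mathrm E$ be expectation over $(Y,Z)$, and define
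$$\langle f\rangle=\frac{\mathrm E[f/G']}{\mathrm E[1/G']},\qquad \bar F=\langle G\rangle,\qquad \bar L=\langle F_M\rangle\circ\nabla^2+\langle F_p\rangle\circ\nabla .$$
Let $\bar\mu$ be the invariant law of $\bar L$, and put
$$\bar V=\int\bar F\,d\bar\mu,\qquad \Xi(\varphi)=\int\varphi\,(\bar F-\bar V)\,d\bar\mu,\qquad \Gamma=\int\langle Z(G-\bar V)\rangle\,d\bar\mu .$$

Suppose that $(Y,Z)=(w''(\xi),w(\xi))$, with $w\in C^\infty(\mathbb T)$ and $\xi$ uniform on $\mathbb T$. Put $W_k(x)=k^{-2}w(k\,e\circ x)$ and $J_k=v+sW_k$. We claim that as $k\to\infty$,
$$V(\pi_{J_k})\to\bar V,\qquad\operatorname{Cov}_{\mu_{J_k}}(\varphi,F[J_k])\to\Xi(\varphi),\qquad \operatorname{Cov}_{\mu_{J_k}}(k^2W_k,F[J_k])\to\Gamma. \tag{8}$$
The convergence is uniform for $(v,s)$ in compact sets, with $v$ in a fixed critic space.

To see this, let $(v,s)$ vary along a convergent sequence. We have $\nabla J_k-\nabla v\to0$ uniformly and $\nabla^2J_k=\nabla^2v+sw''(k\,e\circ x)\,ee^\top$. Let $\nu$ be a weak limit point of the laws of $(x,k\,e\circ x)\in\mathbb T^d\times\mathbb T$ under $\mu_{J_k}$. Apply $\int L_{J_k}f\,d\mu_{J_k}=0$ to $f=k^{-2}\varphi(x)h(k\,e\circ x)$, with $\varphi,h$ smooth. In the limit,
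$$\int\varphi(x)h''(\xi)\,G'(x,sw''(\xi))\,d\nu=0 .$$
Hence the conditional density of $\xi$ given $x$ is proportional to $1/G'$. Taking $f=\varphi(x)$ now shows that the $x$-marginal of $\nu$ is $\bar\mu$. This identifies $\nu$ and proves (8).

**Step 2: the shape of the ripple.** We use parameters $\eta,\beta,K$. Given $\xi$, let $\iota$ equal each of $\pm1$ with probability $\eta(1+\cos\xi)/2$, and $0$ otherwise. Take
$$Y=\eta\beta\cos\xi+K\iota,\qquad Z=-\cos\xi .$$
The formulas for $\bar F$, $\langle F_M\rangle$, $\langle F_p\rangle$, $\langle Z\rangle$ and $\langle ZG\rangle$ define smooth functions of $(x,\nabla v,\nabla^2v,s,\eta,\beta)$ for $\eta$ near zero, of either sign. The last two vanish at $\eta=0$, so $P_0=\langle Z\rangle/\eta$ and $P_1=\langle ZG\rangle/\eta$ are smooth too. By (F1),
$$\Psi=\Gamma/\eta=\int(P_1-\bar VP_0)\,d\bar\mu$$
is a smooth function of $(v,s,\eta,\beta)\in C^{4,1/2}\times\mathbb R^3$ near $\eta=0$.

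We compute $\Psi$ at $v=J^*$ and $\eta=0$, where $\bar V=V^*=G(x,0)$. Put
$$D(x,y)=\frac{G(x,y)-G(x,0)}{G'(x,y)},\qquad \ell(x,y)=-\frac{D(x,y)+D(x,-y)}2 .$$
Since $D(x,0)=0$ and $D'(x,0)=1$,
$$\mathrm E[Z\,D(x,sY)]=\frac\eta2\{\ell(x,sK)-s\beta\}+O(\eta^2).$$
Therefore
$$\Psi=\kappa_0\{\bar\ell(sK)-s\beta\},\qquad \kappa_0=\frac12\int G'(x,0)\,d\mu_{J^*},$$
where $\bar\ell(y)$ is the average of $\ell(x,y)$ with weight $G'(x,0)\,d\mu_{J^*}$.

Convexity gives $D(x,y)\le y$, strictly for $y\ne0$ and $x$ near $x_0$. So $\bar\ell(y)>0$ for $y>0$. Next, $G'$ has positive limits at $\pm\infty$, so $D(x,y)/y\to1$ boundedly as $y\to\pm\infty$. Thus $\bar\ell(y)/y\to0$, and we can fix $K>0$ at which $\bar\ell(y)/y$ has negative derivative. Put $\beta_0=\bar\ell(K)>0$. At $(v,s,\eta,\beta)=(J^*,1,0,\beta_0)$ we obtain
$$\Psi=0,\qquad\partial_\beta\Psi=-\kappa_0,\qquad\partial_s\Psi=\kappa_0\{K\bar\ell'(K)-\bar\ell(K)\}<0. \tag{9}$$

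**Step 3: an equilibrium.** Set $s=1$ and consider the map $(v,V,\beta)\mapsto(\bar F-V,\Psi)$, with $v$ centered. At $\eta=0$ we have $\bar F=F[v]$, so the map vanishes at $(J^*,V^*,\beta_0)$. Its derivative there is block triangular, and is invertible by (F1) and (9). The implicit function theorem gives zeros $(u_\eta,V_\eta,\beta_\eta)\to(J^*,V^*,\beta_0)$ as $\eta\downarrow0$. The equation $\bar F=V_\eta$ is elliptic for small $\eta$, so $u_\eta$ is smooth by Schauder theory.

Apply (2) with $(p,M)=(\nabla u_\eta,\nabla^2u_\eta+Yee^\top)$ and $(p',M')=(\nabla J^*,\nabla^2J^*)$. Average with $\langle\cdot\rangle$ and then with $\bar\mu$. The term $\bar L(J^*-u_\eta)$ integrates to zero, and $\langle YG'\rangle=0$ because $\mathrm EY=0$. Hence
$$V^*-V_\eta=\gamma\int\langle D_{KL}(\pi\|\pi^*)\rangle\,d\bar\mu>0. \tag{10}$$
The inequality is strict because, near $x_0$, different values of $Y$ give different Gibbs densities.

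**Step 4: stability.** Let a dot denote the derivative at $(v,s)=(u_\eta,1)$ in a direction $(g,t)$. Constants in this step do not depend on $(g,t)$ or on small $\eta$. Since $\bar F$ is constant at the equilibrium,
$$\dot\Xi(\varphi)=\operatorname{Cov}_{\bar\mu}\big(\varphi,\ \bar F_M\circ\nabla^2g+\bar F_p\circ\nabla g+t\bar F_s\big).$$
The functions $\bar F_M-\langle F_M\rangle$, $\bar F_p-\langle F_p\rangle$ and $\bar F_s$ vanish at $\eta=0$, so they are $O(\eta)$ in $C^1$. Moreover,
$$\operatorname{Cov}_{\bar\mu}(g,\bar Lg)=-\int\langle F_M\rangle\nabla g\circ\nabla g\,d\bar\mu .$$
The density of $\bar\mu$ is bounded in $C^1$ and bounded below. Integration by parts and the Poincaré inequality therefore give
$$\dot\Xi(g)\le-c_1\|\nabla g\|^2+C\eta\,|t|\,\|\nabla g\|. \tag{11}$$

Next we bound $\dot\Psi$ when $t=0$. Since $\Psi=0$, we can solve $\bar Lh=-(P_1-\bar VP_0)$, with $h$ bounded in $C^{4,1/2}$. Differentiating $\int\bar Lh\,d\bar\mu=0$ with $h$ fixed shows that the variation of $\bar\mu$ contributes $\int\dot{\bar L}h\,d\bar\mu$ to $\dot\Psi$. Thus
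$$\dot\Psi=\int\big(\dot P_1-\bar V\dot P_0+\dot{\bar L}h\big)\,d\bar\mu-\int P_0\,d\bar\mu\int\dot{\bar F}\,d\bar\mu .$$
Every term has the form $\int(B_2\circ\nabla^2g+B_1\circ\nabla g)\,dx$, with $B_1,B_2$ bounded in $C^1$. Integrating by parts and using (9), we find for general $t$ that
$$t\dot\Psi\le C_1|t|\,\|\nabla g\|-c_2t^2. \tag{12}$$
Take $\lambda=c_1c_2/C_1^2$. By (11) and (12), the quadratic form $\dot\Xi(g)+\lambda t\dot\Psi$ is negative definite for small $\eta$.

Fix such an $\eta\in(0,1/2)$. Write $u=u_\eta$ and $\beta=\beta_\eta>0$, and put $c=(V^*-V_\eta)/2$, which is positive by (10). None of these choices involves $\mathcal V_0$.

**Step 5: the two features.** Extend the given basis to a basis $\varphi_1,\dots,\varphi_n$ of $\mathcal V_0+\mathbb Ru$. Let $\theta$ and $\theta^u$ be the coordinates of $v$ and $u$. By Step 4, there is a small ellipsoid
$$\mathcal E=\{(\theta,s):|\theta-\theta^u|^2+\lambda(s-1)^2\le r_0^2\}$$
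such that
$$\bar V<V^*-c\ \text{ on }\mathcal E,\qquad \Xi(v-u)+\lambda(s-1)\Psi<0\ \text{ on }\partial\mathcal E. \tag{13}$$

We now approximate the law in Step 2 by a smooth profile. Divide $\mathbb T$ into $j$ equal arcs. On the arc with midpoint $\xi$, let $y_j$ equal $K$ and $-K$ on two subarcs, each of relative length $\eta(1+\cos\xi)/2$, and $0$ elsewhere. Mollify $y_j$ at scale $j^{-2}$. Let $w_j$ be the centered solution of $w_j''=\eta\beta\cos\xi+y_j$. Then $w_j\to-\eta\beta\cos\xi$ uniformly, and $(w_j'',w_j)\to(Y,\eta\beta Z)$ in law with uniform bounds.

The averaged coefficients of Step 1 consequently converge uniformly, and the invariant laws converge by uniqueness. So $\bar V$, $\Xi$ and $\Gamma/(\eta^2\beta)$, computed for $w_j$, converge uniformly on $\mathcal E$ to the quantities $\bar V$, $\Xi$ and $\Psi$ in (13).

Take $w=w_j$ with $j$ large, and then take $k$ large. Put $\kappa=k^{-2}\eta^2\beta$ and add the feature $\varphi_{n+1}=\kappa^{-1/2}W_k$. For large $k$ it is independent of the other features, since $W_k\to0$ in $C^0$ but not in $C^2$. The last coordinate of $J=v+sW_k$ is $\theta_{n+1}=\kappa^{1/2}s$. The reduced dynamics $\dot\theta_i=\operatorname{Cov}_{\mu_J}(\varphi_i,F[J])$, $i\le n+1$, therefore give
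$$\dot s=\kappa^{-1}\operatorname{Cov}_{\mu_J}(W_k,F[J]).$$
By (8), this is uniformly close to $\Psi$, and $\dot\theta_i$ is uniformly close to $\Xi(\varphi_i)$ for $i\le n$. By (13), the reduced dynamics point strictly into $\mathcal E$, and $V(\pi_J)<V^*-c$ on $\mathcal E$.

**Step 6: the full dynamics.** Put $\chi=\psi-TJ$ and $\upsilon=V-V(\pi_J)$. This is a smooth change of coordinates by (F1). Let
$$U=\mathcal E\times\{|\upsilon|\le r_1\}\times\{|\chi|\le r_2\},$$
where $|\chi|$ is the Euclidean norm in the basis of $\mathcal Q$. First take $\Delta t=0$. At $\chi=0$, Lemma 2 gives
$$\mathbb E[\varphi_i\rho]=\operatorname{Cov}_{\mu_J}(\varphi_i,F[J])-\upsilon\int\varphi_i\,d\mu_J,\qquad\mathbb E[\rho]=-\upsilon .$$
Choose $r_1$ small and then $r_2$ small. By continuity and Lemma 2, assertion (i) holds, and on the three faces of $U$:

- the critic dynamics point strictly inward on $\partial\mathcal E$;
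- $\upsilon\,\mathbb E[\rho]<0$ on $|\upsilon|=r_1$;
- $\mathbb E[\hat\chi\rho]<0$ on $|\chi|=r_2$.

Under (4),
$$\upsilon\dot\upsilon=\alpha\,\upsilon\,\mathbb E[\rho]+O(1),\qquad \chi\circ\dot\chi=\alpha\,\mathbb E[\hat\chi\rho]+O(1),$$
with remainders independent of $\alpha$. For large $\alpha$, all the inequalities required in (F3) hold. They are strict on a compact set, so by Lemma 2(i) they persist for small $\Delta t$. This proves (ii). ∎

### Proof of Corollary 5

Theorem 3 shows that (i) implies (ii). If the volatility is controlled, let $\mathcal V_0=\mathbb RJ^*$ and obtain $\mathcal V_n$ by applying Theorem 4 to $\mathcal V_{n-1}+\mathcal T_n$. This sequence is exhausting. By Lemma 2, each $\mathcal V_n$ with $n\ge1$ contains a solution of (5) with loss at least $c$. ∎

### Proof of Theorem 6

The derivative $F_M$ lies between two positive constants. So the equation $F(x,p,h)=V$ defines a smooth function $h(x,p,V)$. Here $h_p$ is bounded, $h_V$ lies between two positive constants, and $|h_x|\le C(1+|p|+|V|)$.

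Let $J$ solve (5), and put
$$V=V(\pi_J),\qquad g=J-J^*,\qquad t=V-V^*,\qquad f=h(x,J',V)-h(x,(J^*)',V^*).$$
Since $h(x,(J^*)',V^*)=(J^*)''$, we have $F[J]-V=\kappa(x)(g''-f)$ with $\kappa$ between two positive constants. The density $m$ of $\mu_J$ also lies between two positive constants. This follows from (F2), because $F_Mm$ is proportional to the invariant density of $\partial^2+(F_p/F_M)\partial$.

By (5), $J''$ is the projection of $(J^*)''+f$ onto $\mathcal T_N+\mathbb R$ in $L^2(\kappa m\,dx)$. Comparing it with the unweighted projection gives
$$\|g''-f\|\le C\big(\epsilon_N+\|f'\|/N\big). \tag{14}$$

Differentiating $f$ gives $|f'|\le C(|g''|+|g'|+|t|)$. To bound the differences of $h_x$ and of $h_p$ here, use smoothness when $|g'|+|t|\le1$, and the global bounds otherwise. Hence $\|f'\|\le C(\|g''\|+|t|)$.

We can also write $f=\beta g'+\tau t$, with $\beta$ bounded and $\tau$ between two positive constants. Then
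$$(g')'=\beta g'+\tau t+(g''-f).$$
The periodic function $g'$ has a zero. Integrating from this zero over one period, with an integrating factor, gives $|t|\le C\|g''-f\|$. Gronwall's inequality then gives $\|g''\|\le C\|g''-f\|$. Combining these bounds with (14),
$$\|g''\|+|t|\le C\epsilon_N+C(\|g''\|+|t|)/N .$$
For large $N$ the last term is absorbed. The bound on the loss follows from (1) and (2). ∎

### Proof of Theorem 7

Multiplying $r$ and $\gamma$ by the same constant rescales all solutions, so we may choose $\gamma$ freely. Denote the first two coordinates by $(x,y)$. For functions of these coordinates,
$$F[J]=G(J_{xx})+\varepsilon J_{yy},\qquad G(M)=\gamma\log\int_{a_0}^1e^{(aM+r(a))/\gamma}\,da .$$

**Step 1: reduction to one resolution.** Let $R\ge5$ be an odd integer, to be chosen in Step 4. Put
$$w=\sin y\,\cos Rx,\qquad\mathcal C=\operatorname{span}\{1,\cos2y,\cos4y,\dots,\cos(R-1)y\}.$$
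Consider the group generated by the maps
$$x\mapsto-x,\qquad y\mapsto\pi-y,\qquad(x,y)\mapsto(x+\pi/R,-y),$$
and by all translations of the remaining coordinates. Its invariant trigonometric polynomials are spanned by $\cos(nRx)\cos(2iy)$ with $n$ even, and $\cos(nRx)\sin((2i+1)y)$ with $n$ odd. If $R^2+1\le N^2<R^2+9$, the invariant part of $\mathcal T_N+\mathbb R$ is therefore $\mathbb Rw+\mathcal C$.

The group preserves the environment and the spaces $\mathcal T_N$ and $\mathcal Q_N$. If $J$ and $\psi$ are invariant, then so are $\rho$ and $\mu$. Each test function in (3) can then be replaced by its group average. So it suffices to solve the equations with invariant parameters and invariant tests. We call this the *base system*.

For every large $N$ there is an integer $l$ with $l^2(R^2+1)\le N^2<l^2(R^2+9)$. Suppose $(J,\psi,V)$ solves the base system with time step $\tau$. We claim that
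$$\big(l^{-2}J(l\,\cdot),\ \psi(l\,\cdot,\cdot),\ V\big)$$
solves (3) at resolution $N$ with $\Delta t=\tau/l^2$, and has the same loss. Indeed, averaging over translations by multiples of $2\pi/l$ reduces the tests to those with frequencies in $l\mathbb Z^d$. Brownian scaling turns these equations into those at resolution $N/l$.

It remains to find bounded solutions of the base system, with loss bounded below, for all small $\tau\ge0$.

**Step 2: a scalar criterion.** An invariant critic has the form $J=AR^{-2}w+j$, with $j\in\mathcal C$ centered. Its Gibbs policy depends only on $A$, and we write $\mu_A$ for $\mu_J$. The $y$-marginal of $\mu_A$ is uniform. Let $\Pi$ be the orthogonal projection of $L^2(\mu_A)$ onto $\mathcal C$, and put
$$K_A=G(-Aw)-\varepsilon AR^{-2}w,\qquad\Phi(A)=\int(w-\Pi w)K_A\,d\mu_A .$$
We show that it suffices to arrange
$$\Phi(A_0)<0<\Phi(1)\qquad\text{for some }A_0\in(0,1). \tag{15}$$

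The map $(j,V)\mapsto\varepsilon j''-V$ is a bijection onto $\mathcal C$. We can therefore use the coordinates
$$A,\qquad \upsilon=\varepsilon j''-V+\Pi K_A\in\mathcal C,\qquad \chi=\psi-TJ .$$
At $\tau=0$ and $\chi=0$ we have $\rho=K_A-\Pi K_A+\upsilon$. Hence
$$\mathbb E[w\rho]=\Phi(A)+\mathbb E[w\upsilon],\qquad\mathbb E[\upsilon\rho]=\mathbb E[\upsilon^2].$$
Consider the set $[A_0,1]\times\{\|\upsilon\|\le r_1\}\times\{|\chi|\le r_2\}$, with $r_1$ small and then $r_2$ small. By (15) and Lemma 2(ii), the three groups of equations satisfy the sign conditions of (F3), up to reversing signs. By Lemma 2(i), these conditions persist for small $\tau$, so the set contains a solution. For small $r_2$ we have $\pi^\psi\neq\pi^*$ throughout this compact set, because $A\geq A_0$. By (1) and continuity, the loss is bounded below on it.

**Step 3: limits of $\Phi$.** As $\varepsilon\to0$, any weak limit $\mu$ of $\mu_A$ has uniform $y$-marginal and satisfies $\int G'(-Aw)f_{xx}\,d\mu=0$ for all smooth $f$. So the conditional density of $x$ given $y$ is proportional to $1/G'(-Aw)$. Consequently
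$$\Phi(A)\to\Phi_G(A):=\int(w-\Pi w)\,G(-Aw)\,d\mu ,$$
where $\Pi$ is now the projection in $L^2(\mu)$.

This formula makes sense for every convex $G$ with slopes in $[a_0,1]$. For $A>0$ it is continuous under locally uniform convergence of such $G$. Indeed, the derivatives then converge boundedly outside a countable set, and the level sets of $w$ are Lebesgue null.

Choose thresholds $0<t_0<t_1<\dots<t_n<1$, put $t_{n+1}=\infty$, and let $\nu\in(0,1)$. Let $G_\nu$ be the continuous convex function with $G_\nu(M)=M$ for $M\ge-t_0$, and slope $\nu^{i+1}$ on $(-t_{i+1},-t_i)$. Take
$$a_0=\nu^{n+1},\qquad r(a)=\min_M\{G_\nu(M)-aM\}.$$
Then $r$ is continuous, and $G\to G_\nu$ locally uniformly as $\gamma\to0$. It thus suffices to prove (15) for $\Phi_{G_\nu}$. Afterwards we take $\gamma$ small, and then $\varepsilon$ small.

For $A_0=t_0/2$, the law $\mu$ is uniform and $G_\nu(-A_0w)=-A_0w$. Hence $\Phi_{G_\nu}(A_0)=-A_0/4<0$.

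Now take $A=1$, let $\nu\to0$, and write $p=|\sin y|$. Then $G_\nu(M)\to\max(M,-t_0)$. There are two cases.

- If $p<t_0$, the conditional law of $x$ is uniform, and $G_\nu(-w)+t_0=t_0-w$.
- If $t_i<p\le t_{i+1}$, the conditional law of $x$ tends to the uniform law on $\{w>t_i\}$, on which $G_\nu(-w)+t_0\to0$.

Since $w-\Pi w$ is orthogonal to constants,
$$\lim_{\nu\to0}\Phi_{G_\nu}(1)=-\frac1{2\pi}\int_{\{p<t_0\}}\Big(\frac{p^2}2+t_0\,\Pi f(y)\Big)dy. \tag{16}$$
Here $f(y)$ is the limiting conditional mean of $w$. It vanishes for $p<t_0$, and equals $p\,m(t_i/p)$ for $t_i<p\le t_{i+1}$, where
$$m(\cos z)=\frac{\sin z}{z},\qquad 0<z\le\pi/2 .$$

Keep $t_1,\dots,t_n$ fixed and let $t_0\to0$. Then $f$ converges boundedly to the function $f_0$ obtained by setting $t_0=0$, so $\Pi f\to\Pi f_0$ uniformly. The function $\Pi f_0$ has period $\pi$. Hence (16) is positive for small $t_0$, provided that
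$$\Pi f_0(0)<0. \tag{17}$$

**Step 4: choice of the thresholds.** The Dirichlet kernel of $\mathcal C$ at $0$ is $\sin(Ry)/\sin y$. Substituting $z=Ry$ and using that $R$ is odd,
$$\Pi f_0(0)=\frac2\pi\int_0^{\pi/2}f_0(y)\frac{\sin Ry}{\sin y}\,dy=\frac2{\pi R}\Big\{1-\int_0^{R\pi/2}\big(1-m(t/p)\big)\sin z\,dz\Big\},$$
where $p=\sin(z/R)$ and $t$ is the largest of $0,t_1,\dots,t_n$ below $p$. We must make the last integral exceed $1$.

Put a threshold at $p=\sin(2\pi i/R)$ for each integer $1\le i<R/4$. Put none inside the intervals where $\sin z>0$, and put a fine mesh of thresholds on the intervals where $\sin z<0$. For fixed $R$, the contribution of the latter intervals tends to zero as the mesh is refined, because $m(u)\to1$ as $u\to1$.

Each interval where $\sin z>0$ contributes a nonnegative amount that does not depend on the mesh. On $(0,\pi)$ we have $m=m(0)=2/\pi$, so the contribution is $2-4/\pi$. On $(2\pi i,2\pi i+\pi)$ we use the Cusa–Huygens inequality $\sin z/z\le(2+\cos z)/3$, which gives $1-m(u)\ge(1-u)/3$. As $R\to\infty$, we have $t/p\to2\pi i/z$ on this interval. The limit inferior of its contribution is therefore at least
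$$\frac13\int_0^\pi\frac{u\sin u}{2\pi i+u}\,du\ \ge\ \frac1{6i+3}.$$
Finally,
$$2-\frac4\pi+\sum_{i=1}^5\frac1{6i+3}>1.01 .$$
Thus (17) holds for a large odd $R$ and a fine mesh. Choosing $t_0$, $\nu$, $\gamma$ and $\varepsilon$ small, in this order, gives (15). ∎

### Proof of Theorem 8

As before, we may choose $\gamma$ freely. Let $d=2n+1$, with coordinates $(x,x',y)\in\mathbb T^n\times\mathbb T^n\times\mathbb T$. The even polynomial
$$\Lambda_0(t)=(4t^2+2t^4-t^6)/10$$
is strictly convex on $[-1,1]$, and $\Lambda_0'(1)=1$. Put
$$c_0(a)=\max_{|t|\le1}\{at-\Lambda_0(t)\},\qquad r=-\sum_{i=1}^{2n}c_0(a_i),\qquad\Lambda(t)=\gamma\log\int_{-1}^1e^{(at-c_0(a))/\gamma}da .$$
Then $\Lambda$ is even. As $\gamma\to0$, $\Lambda\to\Lambda_0$ and $\Lambda'\to\Lambda_0'$ boundedly on $(-1,1)$. Summing over the $2n$ controlled coordinates,
$$F[J]=\sum_i\{\partial_{ii}J+\Lambda(\delta\,\partial_{ii}J)\}+\varepsilon J_{yy}.$$

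**Step 1: reduction to one equation.** Let
$$w=\cos y\sum_{i=1}^n\cos2x_i+\sin y\sum_{i=1}^n\cos2x_i',\qquad J=\frac{A}{4\delta}\,w .$$
Both $F$ and $w$ are invariant under:

- reflection, and translation by $\pi$, of each controlled coordinate;
- permutations within $x$ and within $x'$;
- the maps $(x,x',y)\mapsto(x,x'+\frac\pi2,-y)$ and $(x,x',y)\mapsto(x'+\frac\pi2,x,y+\frac\pi2)$.

Among frequencies with $|\omega|^2<8$, the first two kinds of symmetry leave the functions of $y$ of degree at most two, and the products of $\sum\cos2x_i$ or $\sum\cos2x_i'$ with $1,\cos y,\sin y$. The last two maps leave only the span of $1$ and $w$.

For $N\ge11$ there is an integer $l$ with $5l^2\le N^2<8l^2$. As in Step 1 of the preceding proof, $l^{-2}J(l\,\cdot)$ then solves (5) in $\mathcal T_N$ provided that
$$\Phi(A):=\operatorname{Cov}_{\mu_J}(w,F[J])=0 .$$
If $A>0$, its loss is positive by (1) and does not depend on $N$.

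**Step 2: a change of sign.** As $A\to0$, $\mu_J$ tends to the uniform law and $F[J]=V^*-(4+\varepsilon)J+O(A^2)$. So $\Phi(A)<0$ for small $A>0$. By the intermediate value theorem, it remains to arrange $\Phi(1)>0$.

Take $A=1$ and write $w=\sum_{i=1}^{2n}t_i$ for the sum defining $w$. Each term has the form $t_i=p\cos2z$, where $z$ is a controlled coordinate and $p$ is $\cos y$ or $\sin y$. Let $\varepsilon\to0$. In any weak limit of $\mu_J$, $y$ is uniform, and the conditional law of the other coordinates is invariant for the diffusion with $y$ frozen. By (F1), these coordinates are conditionally independent, with densities proportional to $1/(1-\delta\Lambda'(t_i))$. Also $F[J]\to\sum_i\{\Lambda(t_i)-t_i/\delta\}$.

Under the conditional law of one coordinate, put
$$f(p)=\mathrm E[t\Lambda'(t)],\qquad g(p)=\mathrm E[t\Lambda'(t)-\Lambda(t)].$$
The form of the density gives $\mathrm E[t(1-\delta\Lambda'(t))]=0$. Hence $\mathrm Et=\delta f(p)$ and $\mathrm E[\Lambda(t)-t/\delta]=-g(p)$. The law of total covariance yields
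$$\lim_{\varepsilon\to0}\Phi(1)=-n^2\delta\operatorname{Cov}\big(f(\cos y)+f(\sin y),\ g(\cos y)+g(\sin y)\big)+O(n), \tag{18}$$
where the constant in $O(n)$ depends only on $\delta$ and $\gamma$.

As $\delta,\gamma\to0$, the conditional laws become uniform, and
$$10f(p)\to4p^2+3p^4-\tfrac{15}8p^6,\qquad10g(p)\to2p^2+\tfrac94p^4-\tfrac{25}{16}p^6 .$$
We have $\cos^4y+\sin^4y=(3+\cos4y)/4$ and $\cos^6y+\sin^6y=(5+3\cos4y)/8$. Up to additive constants, the two arguments of the covariance in (18) therefore tend to
$$\tfrac3{640}\cos4y\qquad\text{and}\qquad-\tfrac3{1280}\cos4y .$$
So the covariance is negative for all small $\delta$ and $\gamma$. Fix these, take $n$ large, and then take $\varepsilon$ small. By (18), $\Phi(1)>0$. ∎
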